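\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\I}{\boldsymbol{I}}
\renewcommand{\P}{\boldsymbol{P}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\rr}{\boldsymbol{r}}
\renewcommand{\u}{\boldsymbol{u}}
\renewcommand{\v}{\boldsymbol{v}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Sharp $K^{3/2}$ Measurement Law for Per-Iteration Success of Generalized Orthogonal Matching Pursuit with RIP Matrices}
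\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) selects $N\le(m-1)/K$ columns of an $m\times n$ sensing matrix per iteration. Wen \emph{et al.} showed that every iteration finds a support index of every $K$-sparse signal if the restricted isometry constant (RIC) satisfies $\delta_{NK+1}<1/\sqrt{K/N+1}$. This condition is sharp, but for $n\ge30m$ it requires order $K^2$ measurements, whatever $N$ is. In this paper, we determine the actual cost of the guarantee when $\ln^6n\le K\le n^{o(1)}$. Over all $N$, and over all matrices whose RIC of order $\lceil3K\ln^2n\rceil$ is at most a fixed constant below one, the least number of measurements is $(1+o(1))K\sqrt{2K\ln n}$. It is attained by Gaussian matrices with $N\sim\sqrt{2K\ln n}$. With any fixed fraction of extra measurements, these matrices also tolerate adversarial noise, under a signal-to-noise condition of the same order as that of Wen \emph{et al.} With any fixed fraction fewer, every matrix in the class has a binary signal on which the first iteration finds no correct index.
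\end{abstract}

\section{Introduction}
A basic task in compressed sensing is to find a vector $\x\in\mathbb R^n$ with at most $K$ nonzero entries from
\begin{equation}
\y=\A\x+\v,
\end{equation}
where $\A\in\mathbb R^{m\times n}$ is known and $\v$ is noise. Conditions on $\A$ are usually stated through the restricted isometry property (RIP) \cite{CanT05}. The restricted isometry constant (RIC) $\delta_s$ is the least number for which
\[
(1-\delta_s)\|\z\|_2^2\le\|\A\z\|_2^2\le(1+\delta_s)\|\z\|_2^2
\]
holds for all $s$-sparse $\z$.

Generalized orthogonal matching pursuit (gOMP) \cite{WanKS12,LiuT12} is given in Algorithm~\ref{a:gomp}, where $\P_S^\perp$ projects onto the orthogonal complement of the columns indexed by $S$. The case $N=1$ is orthogonal matching pursuit (OMP).

\begin{algorithm}[h!]
\caption{gOMP}\label{a:gomp}
Input: $\y$, $\A$, $K$, $N\le(m-1)/K$, and a tolerance $\xi\ge0$.\\
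Initialize: $k=0$, $\rr^0=\y$, $S_0=\emptyset$.
\begin{algorithmic}[1]
\WHILE{$k<K$ and $\|\rr^k\|_2>\xi$}
\STATE $k=k+1$
\STATE Let $\Lambda_k$ consist of $N$ indices $i\notin S_{k-1}$ with the largest $|\A_i^T\rr^{k-1}|$, ties being broken arbitrarily
\STATE $S_k=S_{k-1}\cup\Lambda_k$, \ $\rr^k=\P_{S_k}^\perp\y$
\ENDWHILE
\end{algorithmic}
Output: the least squares estimate supported on $S_k$.
\end{algorithm}

Let $\Omega$ be the support of $\x$. We say that gOMP \emph{succeeds at every iteration} if, as long as $\Omega\not\subseteq S_k$, iteration $k+1$ is performed and $\Lambda_{k+1}\cap\Omega\ne\emptyset$. The support is then contained in $S_k$ for some $k\le K$.

A series of papers has sought the weakest condition for this guarantee. In the noise-free case, it holds if $\delta_{NK}<1/(\sqrt{K/N}+3)$ \cite{WanKS12}, or if $\delta_{NK+1}<1/(\sqrt{K/N}+1)$ \cite{SatDC13}. Wen, Zhou, Li and Tang \cite{WenZLT17} relaxed the latter to
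\begin{equation}\label{e:wen}
\delta_{NK+1}<\frac1{\sqrt{K/N+1}}.
\end{equation}
They also treated noise, following \cite{Wan15}, in terms of the signal-to-noise ratio and the minimum-to-average ratio
\[
\mathrm{SNR}=\frac{\|\A\x\|_2^2}{\|\v\|_2^2},\qquad
\mathrm{MAR}=\frac{\min_{i\in\Omega}|x_i|^2}{\|\x\|_2^2/K},
\]
with $\mathrm{SNR}=\infty$ if $\v=\0$. Chen and Ge \cite{CheG18} obtained \eqref{e:wen} as well and showed that the first iteration can fail at equality. For $N=1$ this is due to Mo \cite{Mo15}.

Although \eqref{e:wen} is sharp, it shows no benefit from selecting several indices. A larger $N$ allows a larger constant but raises the order, and the two effects cancel: for $n\ge30m$, \eqref{e:wen} implies $m\ge K^2/162$ for every $N$ (Remark~\ref{r:quad}).

Fewer measurements are known to suffice for two other guarantees. OMP recovers a \emph{fixed} signal from $O(K\ln n)$ Gaussian measurements \cite{TroG07}, although for random Fourier matrices this does not extend to all signals at once \cite{Rau08}. Also, if some iterations may find nothing, then OMP and gOMP recover all signals under a RIC bound independent of $K$ \cite{Zha11,Xu15,WanKLS16}. For success at every iteration on all signals, we know of no earlier subquadratic bound.

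In this paper, we ask how many measurements this guarantee needs and which $N$ is best. For large $n$ and $K\ge\ln^6n$, we obtain the following.
\begin{itemize}
\item A Gaussian matrix with $m\le n/16$ gives the guarantee, with high probability, once
\[
m\ge(1+\eps)\max\{KN,\ 2K^2(\ln n+13\ln m)/N\}.
\]
The noise may be adversarial, provided that $\mathrm{SNR}\cdot\mathrm{MAR}$ exceeds a multiple of $K$ that depends only on $\eps$.
\item Let $K\le n^c$ for a small constant $c$. Then \emph{every} matrix whose RIC of order $(K+m^2/K^2)\ln n$ is bounded away from one needs $m>(1-\eps)2K^2\ln n/N$. Here $c$ depends on $\eps$ and on the RIC bound.
\item For $K=n^{o(1)}$, the two bounds meet. The minimum over all $N$ and all matrices with $\delta_{\lceil3K\ln^2n\rceil}$ bounded away from one is
\[
m\sim K\sqrt{2K\ln n},\quad\text{at}\quad N\sim\sqrt{2K\ln n}.
\]
Gaussian matrices are thus optimal in this class, including the leading constant.
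\end{itemize}

The upper bound rests on a count of the possible runs of gOMP. A run may contain almost $NK$ wrong indices, but they are nearly determined by the $K$ entries of the signal. The lower bound reweights the columns of an arbitrary RIP matrix until their mean is correlated with $N$ chosen columns.

Section~\ref{s:lem} collects notation and lemmas, Section~\ref{s:main} states the main results, and Section~\ref{s:con} concludes. The longer proofs are in the appendices.

\section{Notation and Useful Lemmas}\label{s:lem}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The $i$th column of $\A$ is $\A_i$, and $\A_S$ and $\x_S$ are the restrictions to $S\subseteq[n]$. The orthogonal projector onto the span of $\A_S$ is $\P_S$, and $\P_S^\perp=\I-\P_S$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We call $\A$ \emph{Gaussian} if its entries are independent $\mathcal N(0,1/m)$ variables.

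Asymptotic notation refers to $n\to\infty$. The numbers $\eps$ and $\bar\delta$ are fixed. In the appendices, implied constants and rates depend only on them.

\subsection{Useful lemmas}
\begin{lemma}[{\cite[Theorem II.13]{DavS01}}]\label{l:gauss}
Let a $p\times q$ matrix with $p\ge q$ have independent standard normal entries, and let $u>0$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt q+u$ of $\sqrt p$.
\end{lemma}

By a union bound over supports, a Gaussian matrix has $\delta_s=o(1)$ with probability $1-o(1)$ whenever $s\ln n=o(m)$. The next lemma is standard.

\begin{lemma}\label{l:proj}
Let $U$ be the disjoint union of $Z$, $\Gamma$ and $W$, and suppose that $\|\Ph_U^T\Ph_U-\I\|\le\Delta\le1/2$. If $\Q$ is the orthogonal projector onto the span of $\Ph_Z$, then
\[
\Ph_\Gamma^T(\I-\Q)\Ph_\Gamma\succeq(1-\Delta)\I,\qquad
\|\Ph_W^T\Q\Ph_\Gamma\|\le2\Delta^2.
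\]
\end{lemma}
\begin{IEEEproof}
The first claim follows from $\|(\I-\Q)\Ph_\Gamma\z\|_2=\min_{\u}\|\Ph_\Gamma\z-\Ph_Z\u\|_2$. For the second, write $\Q=\Ph_Z(\Ph_Z^T\Ph_Z)^{-1}\Ph_Z^T$. The off-diagonal blocks of $\Ph_U^T\Ph_U$ have norm at most $\Delta$, and the inverse has norm at most $2$.
\end{IEEEproof}

We also need a finite set that approximates every subvector of a signal, whatever its dynamic range.

\begin{lemma}\label{l:net}
Let $F\subseteq[n]$ and $|F|=f\le K$. There is a set $\mathcal Z_F\subset\mathbb R^F$ of size at most $f!\,(2m^{10})^f$ with the following property. For every $\x\in\mathbb R^F$ without zero entries, there is $\z\in\mathcal Z_F$ such that each nonempty $I\subseteq F$ has a number $c_I>0$ with
\[
\|\x_I-c_I\z_I\|_2\le K^{3/2}m^{-10}\|\x_I\|_2.
\]
\end{lemma}
\begin{IEEEproof}
For $F=\emptyset$, take the empty vector. Otherwise, order the entries of $\x$ by decreasing magnitude. Let $\z$ have the same signs and leading magnitude one, and round each ratio of consecutive magnitudes up to a multiple of $m^{-10}$. This produces at most $f!\,(2m^{10})^f$ vectors.

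Let $i$ be the first element of $I$ and put $c_I=x_i/z_i$. For $j\in I$, the numbers $|x_j/x_i|$ and $|z_j/z_i|$ are products of at most $K$ factors in $[0,1]$, and corresponding factors differ by at most $m^{-10}$. Hence $|x_j-c_Iz_j|\le Km^{-10}|x_i|$.
\end{IEEEproof}

\section{Main results}\label{s:main}
We first describe a run of gOMP without listing its wrong indices. A \emph{template} consists of a set $F\subseteq[n]$ with $|F|\le K$, a vector $\z\in\mathcal Z_F$, an integer $0\le t\le K$, and a chain
\[
\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_t\subseteq F.
\]
We require that the numbers $N_l=N-|F_l\setminus F_{l-1}|$ be nonnegative and that $|F|+N_1+\dots+N_t\le KN$.

A \emph{path} of the template is a sequence of disjoint sets $T_1,\dots,T_t\subseteq[n]\setminus F$ with $|T_l|=N_l$. We associate with it
\[
B=F\cup T_1\cup\dots\cup T_t,\qquad
\q^l=\P^\perp_{F_l\cup T_1\cup\dots\cup T_l}\A_F\z.
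\]
For $U\subseteq[n]\setminus F$, the path is \emph{$U$-admissible} if $B\cap U=\emptyset$, $\|\A_i\|_2^2\le2$ for all $i\in B\setminus F$, and
\begin{equation}\label{e:adm}
(1+m^{-4})\,|\A_i^T\q^{l-1}|>|\A_j^T\q^{l-1}|
\end{equation}
for all $1\le l\le t$, $i\in T_l$ and $j\notin F\cup U\cup T_1\cup\dots\cup T_l$. For $U=\emptyset$ we say \emph{admissible}.

Two facts follow from the definition. Whether a path is $U$-admissible does not depend on $\A_U$. Moreover, an admissible path is $U$-admissible for every $U$ disjoint from $B$.

The slack in \eqref{e:adm} will absorb noise and rounding. The following technical lemma shows that it creates almost no extra paths.

\begin{lemma}\label{l:count}
Let $\A$ be Gaussian and $m\ge\max\{KN,4K\}$. For every template and every $U\subseteq[n]\setminus F$, the expected number of $U$-admissible paths is at most $e$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:count}.
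\end{IEEEproof}

Lemma~\ref{l:count} leads to the upper bound.

\begin{theorem}\label{t:up}
Fix $\eps\in(0,1]$. Let $n$ be sufficiently large, $K\ge\ln^6n$, $m\le n/16$, and
\begin{equation}\label{e:m}
m\ge(1+\eps)\max\Big\{KN,\ \frac{2K^2(\ln n+13\ln m)}N\Big\}.
\end{equation}
If $\A$ is Gaussian, then the following holds with probability at least $1-12/n$. For all nonzero $K$-sparse $\x$ and all $\v$ such that
\begin{equation}\label{e:snr}
\sqrt{\mathrm{SNR}}\ge\frac{40\sqrt{2K}}{\eps^2\sqrt{\mathrm{MAR}}},
\end{equation}
gOMP with any tolerance $\xi\le\|\v\|_2$ succeeds at every iteration. In particular, it recovers $\x$ exactly if $\v=\0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:up}.
\end{IEEEproof}

\begin{remark}\label{r:quad}
By \cite[Theorem 6.8]{FouR13}, if $n\ge30m$, $2\le s\le n$ and $\delta_s\le2/3$, then $m\ge s/(162\delta_s^2)$. Thus \eqref{e:wen} gives $m\ge K^2/162$ when $\delta_{NK+1}\le2/3$. Otherwise, \eqref{e:wen} forces $N>4K/5$, so $m>4K^2/5$. In contrast, \eqref{e:m} holds with $m=O(K^{3/2}\sqrt{\ln n})$ when $N\asymp\sqrt{K\ln n}$. Condition \eqref{e:snr} has the same dependence on $K$ and MAR as that of \cite[Theorem 2]{WenZLT17}.
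\end{remark}

The converse is deterministic and applies to every matrix with a bounded RIC of low order.

\begin{theorem}\label{t:low}
Fix $\eps,\bar\delta\in(0,1)$. There is $c>0$ such that the following holds for sufficiently large $n$. Let $\ln^6n\le K\le n^c$ and $1\le N\le(m-1)/K$. Suppose that $\A$ satisfies $\delta_s\le\bar\delta$ for an integer
\begin{equation}\label{e:s}
s\ge(K+m^2/K^2)\ln n.
\end{equation}
If
\begin{equation}\label{e:low}
m\le(1-\eps)\frac{2K^2\ln n}N,
\end{equation}
then there is $\x\in\{0,1\}^n$ with exactly $K$ ones such that, for $\y=\A\x$, the first iteration of gOMP selects no index of $\Omega$, however ties are broken.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:low}.
\end{IEEEproof}

In the next two statements, $\A$ is called \emph{$N$-good} if gOMP with $\xi=0$ succeeds at every iteration on $\y=\A\x$ for all $K$-sparse $\x$.

\begin{corollary}
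Let $K\ge\ln^6n$, $N\ge\ln^4n$ and $KN<m\le n^{o(1)}$. Put $m_N=\max\{KN,2K^2\ln n/N\}$ and fix $\eps\in(0,1)$. The probability that a Gaussian matrix is $N$-good tends to one if $m\ge(1+\eps)m_N$, and to zero if $m\le(1-\eps)m_N$.
\end{corollary}
\begin{IEEEproof}
The first claim is Theorem~\ref{t:up} with $\eps/2$. In the second case, \eqref{e:low} holds, and the least $s$ in \eqref{e:s} has $s\ln n=o(m)$. So Theorem~\ref{t:low} applies with probability $1-o(1)$.
\end{IEEEproof}

We can now optimize over the matrix and $N$ together.

\begin{theorem}\label{t:main}
Fix $\bar\delta\in(0,1)$, let $\ln^6n\le K\le n^{o(1)}$, and put $s_0=\lceil3K\ln^2n\rceil$. Let $m^\star$ be the least $m$ for which some $m\times n$ matrix with $\delta_{s_0}\le\bar\delta$ is $N$-good for some $N\le(m-1)/K$. Then
\[
m^\star=(1+o(1))\,K\sqrt{2K\ln n}.
\]
Gaussian matrices attain this bound. Moreover, any such $N$-good matrix with $m=(1+o(1))m^\star$ has $N=(1+o(1))\sqrt{2K\ln n}$.
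\end{theorem}
\begin{IEEEproof}
Fix $\eps\in(0,1)$, and take $N=\lceil\sqrt{2K\ln n}\rceil$ and $m=\lceil(1+2\eps)KN\rceil$. Since $\ln m=o(\ln n)$, \eqref{e:m} holds. Also, $s_0\ln n=o(m)$. With probability $1-o(1)$, a Gaussian matrix is therefore $N$-good and has $\delta_{s_0}\le\bar\delta$. Letting $\eps\to0$ gives the upper bound.

Conversely, consider an $N$-good matrix in the class with $m\le(1+o(1))K\sqrt{2K\ln n}$. Then $s_0$ satisfies \eqref{e:s}. Applying Theorem~\ref{t:low} for every fixed $\eps$ gives
\[
(1-o(1))\frac{2K^2\ln n}m\le N<\frac mK.
\]
This proves the lower bound and the last claim.
\end{IEEEproof}

\begin{remark}
The bound $N\le(m-1)/K$ is a standard input requirement of gOMP \cite{WenZLT17}. For Gaussian matrices it is essentially necessary. Suppose that $n>KN$ and $(K-1)N\ge m$. Almost surely, for each $S$ with $|S|<m$ and each $i\notin S$, the numbers $|\A_j^T\P_S^\perp\A_i|$, $j\notin S$, are distinct.

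Start from a $1$-sparse signal. If its first $k$ iterations succeed, add an entry at an index $i\notin S_k$, so small that those $k$ selections do not change. Then $\rr^k$ is a multiple of $\P_{S_k}^\perp\A_i$, and the next selection again has no ties if $kN<m$. Either some iteration misses the support, or we reach $k\le K-1$ with $kN\ge m$. In the latter case $\rr^k=\0$, and gOMP stops without the last index.
\end{remark}

\section{Conclusion}\label{s:con}
For $\ln^6n\le K\le n^{o(1)}$, we have found the asymptotic number of measurements with which gOMP succeeds at every iteration on all $K$-sparse signals. Among matrices with a bounded RIC of order $\lceil3K\ln^2n\rceil$, it is $K\sqrt{2K\ln n}$. It requires $N\sim\sqrt{2K\ln n}$ and is attained by Gaussian matrices. Selecting several indices thus lowers the exponent of $K$ to $3/2$, a gain that the sharp condition \eqref{e:wen} cannot show.

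When $K$ is a small fixed power of $n$, Theorems~\ref{t:up} and~\ref{t:low} give the order $K^{3/2}\sqrt{\ln n}$ but not the constant. Our converse does not cover matrices without the stated RIP, nor recovery with unsuccessful iterations.

\appendices
\section{Proof of Lemma~\ref{l:count}}\label{ap:count}
The idea is to stretch the selected columns slightly, so that an approximate run becomes an exact one.

Fix the template and $U$. For a path $T$ avoiding $U$, let $\mathcal A_T$ be the set of matrices for which $T$ is $U$-admissible. Let $\mathcal E_T$ be the set of matrices for which all inequalities \eqref{e:adm} hold with $1+m^{-4}$ replaced by $1$.

The sets $\mathcal E_T$ are disjoint. Indeed, if $T$ and $T'$ first differ at step $l$, then they have the same $\q^{l-1}$. Indices $i\in T_l\setminus T_l'$ and $j\in T_l'\setminus T_l$ would then give opposite strict inequalities.

Let $\D$ be diagonal, with $d_i=(1+m^{-4})^{t-l+1}$ for $i\in T_l$ and $d_i=1$ otherwise. Replacing $\A$ by $\A\D$ changes neither $\A_F\z$ nor any column span, so it does not change the vectors $\q^l$. For $i$ and $j$ as in \eqref{e:adm}, we have $d_i\ge(1+m^{-4})d_j$. Therefore $\A\mapsto\A\D$ maps $\mathcal A_T$ into $\mathcal E_T$.

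This map has Jacobian at least one. The Gaussian density is proportional to $\exp(-m\|\A\|_F^2/2)$. At most $KN\le m$ columns are stretched, and $d_i^2-1\le4Km^{-4}$. Hence, on $\mathcal A_T$,
\[
\frac m2\big(\|\A\D\|_F^2-\|\A\|_F^2\big)\le\frac m2\cdot m\cdot4Km^{-4}\cdot2\le1.
\]
A change of variables gives $\Pr(\mathcal A_T)\le e\Pr(\mathcal E_T)$. Summing over $T$ proves the lemma.\hfill$\Box$

\section{Proof of Theorem~\ref{t:up}}\label{ap:up}
Put
\begin{gather*}
L=\ln n+13\ln m,\qquad\rho=\min\{1,N/K\},\\
J=\Big\lceil\frac{600\ln m}{\rho\eps}\Big\rceil,\qquad s=K+N+NJ.
\end{gather*}
Then $s=O((K+N)\ln n)$. Weighted geometric means of the two terms in \eqref{e:m} give
\begin{equation}\label{e:means}
m\ge K^{3/2}\sqrt{\ln n},\qquad m\ge K^{7/4}N^{-1/2}\ln^{3/4}n.
\end{equation}
The quantity $(K+N)\ln^2n/m$ is at most $2\ln^2n/K$ if $N\ge K$, and at most $2\sqrt\rho\,(\ln^5n/K)^{1/4}$ if $N\le K$. Thus
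\begin{equation}\label{e:small}
s\ln n/m=o(\sqrt\rho).
\end{equation}

\subsection{An event of high probability}
For a path with set $B$, write
\[
d=m-|B|,\qquad\Ph=\sqrt{m/d}\,\P_B^\perp\A.
\]
Since $|B|\le KN$, we have $d\ge\eps m/2$. Put $u^2=2KL+2(N+1)\ln n$.

We claim that there is a deterministic $\Delta$ with $\Delta^2=o(\sqrt\rho)$ such that, with probability at least $1-12/n$, the following hold for every admissible path of every template.
\begin{enumerate}
\item[(E1)] $\|\Ph_U^T\Ph_U-\I\|\le\Delta$ for all $U\subseteq[n]\setminus B$ with $|U|\le s$.
\item[(E2)] For all disjoint $\Gamma,W\subseteq[n]\setminus B$ with $1\le|\Gamma|\le K-|F|$ and $|W|=N$,
\[
\|\Ph_W^T\Ph_\Gamma\|\le\|\Ph_\Gamma\|\,(\sqrt K+\sqrt N+u)/\sqrt d.
\]
\item[(E3)] $\|\A_{[16m]}^T\rr\|_2\ge2\|\rr\|_2$ for all $\rr\in\mathbb R^m$.
\end{enumerate}

By Lemma~\ref{l:net}, there are at most $n^f(2m^{10})^f(K+1)^{f+1}$ templates with $|F|=f$. Consequently, the number of pairs consisting of a template and a set $\Gamma$ with $0\le|\Gamma|\le K-|F|$ is at most
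\[
(K+1)^2n^Km^{12K+1}\le e^{KL}.
\]

As in \cite{TroG07}, we use the independence of unselected columns. Fix a template, a set $U$, and a path avoiding $U$, and condition on all columns outside $U$. This determines $\P_B^\perp$ and whether the path is $U$-admissible. In an orthonormal basis of the range of $\P_B^\perp$, the matrix $\Ph_U$ has independent $\mathcal N(0,1/d)$ entries. Suppose that a property of $\Ph_U$ fails with conditional probability at most $\pi$. By Lemma~\ref{l:count}, the probability that it fails for some $U$-admissible path of this template is at most $e\pi$. This covers every admissible path that avoids $U$.

For (E1), apply Lemma~\ref{l:gauss} with deviation $u_1$, where $u_1^2=2KL+2(s+2)\ln n$. There are at most $n^{s+1}$ sets $U$, so the total failure probability is at most $2e/n$. We may take
\[
\Delta=3(\sqrt s+u_1)/\sqrt{\eps m/2},
\]
and \eqref{e:small} gives $\Delta^2=o(\sqrt\rho)$.

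For (E2), take $U=\Gamma\cup W$ and also condition on $\Ph_\Gamma$. If the columns of $\boldsymbol O$ form an orthonormal basis of its range, then $\sqrt d\,\Ph_W^T\boldsymbol O$ is an $N\times|\Gamma|$ standard normal matrix. By Lemma~\ref{l:gauss}, the total failure probability is at most $2e\cdot e^{KL}n^Ne^{-u^2/2}=2e/n$.

Finally, (E3) fails with probability at most $2e^{-m/2}$, again by Lemma~\ref{l:gauss}. This proves the claim. From now on, we fix $\A$ satisfying (E1)--(E3).

The template with $F=\emptyset$ and $t=0$ shows that
\begin{equation}\label{e:two}
\|\A_U\|^2\le2\quad\text{for }|U|\le s.
\end{equation}
By \eqref{e:two} and (E3), the entries of $\A_{[16m]}^T\rr$ other than the $N$ largest have squared sum at least $2\|\rr\|_2^2$. Hence, for every $\rr$, at least $N$ indices $j$ satisfy
\begin{equation}\label{e:floor}
|\A_j^T\rr|\ge\|\rr\|_2/(3\sqrt m).
\end{equation}
Also, \eqref{e:snr} and \eqref{e:two} imply
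\begin{equation}\label{e:noise}
\|\v\|_2\le\frac{\eps^2}{40}\min_{i\in\Omega}|x_i|.
\end{equation}

\subsection{The induction}
Write $\Gamma_k=\Omega\setminus S_k$. Suppose that the first $k$ iterations have each selected an index of $\Omega$ and that $\Gamma_k\ne\emptyset$. We prove by induction on $k$ that
\begin{equation}\label{e:ind}
\|\rr^k\|_2\ge\frac{\sqrt\eps}2\|\x_{\Gamma_k}\|_2
\end{equation}
and that iteration $k+1$ is performed and selects an index of $\Omega$.

\emph{Step 1: Earlier residuals decay geometrically.} Let $l<k$. By \eqref{e:noise} and \eqref{e:ind} at time $l$, we have $\|\v\|_2\le\|\rr^l\|_2/2$. Since
\[
\|\rr^l\|_2^2=\langle\rr^l,\y\rangle
\le\|\A_{\Gamma_l}^T\rr^l\|_2\|\x_{\Gamma_l}\|_2+\|\rr^l\|_2\|\v\|_2,
\]
it follows that $\|\A_{\Gamma_l}^T\rr^l\|_2\ge\sqrt\eps\,\|\rr^l\|_2/4$. The $N$ largest correlations carry at least a fraction $\rho$ of the square of this norm. With \eqref{e:two}, we get
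\begin{equation}\label{e:decay}
\|\rr^l\|_2^2-\|\rr^{l+1}\|_2^2\ge\tfrac12\|\A_{\Lambda_{l+1}}^T\rr^l\|_2^2
\ge\frac{\rho\eps}{32}\|\rr^l\|_2^2.
\end{equation}

\emph{Step 2: All but the last $J$ iterations form an admissible path.} Define
\begin{gather*}
t=\max\{0,k-J\},\qquad F=\Omega\cap S_k,\\
F_l=\Omega\cap S_l,\qquad T_l=\Lambda_l\setminus\Omega\qquad(l\le t).
\end{gather*}
Let $\z$ approximate $\x_F$ as in Lemma~\ref{l:net}. These data give a template and a path with $B\subseteq S_k$.

Let $0\le l<t$. Then $k-1-l\ge J$, so \eqref{e:decay} gives $\|\rr^{k-1}\|_2\le m^{-9}\|\rr^l\|_2$. By \eqref{e:noise} and \eqref{e:ind} at time $k-1$,
\[
\|\v\|_2\le\|\x_{\Gamma_k}\|_2\le\|\x_{\Gamma_{k-1}}\|_2=O(m^{-9})\|\rr^l\|_2.
\]
The set $I=F\setminus F_l\subseteq\Gamma_l$ is nonempty, because iteration $l+1$ selected an index of $\Omega$. We have
\[
\rr^l-c_I\q^l=\P_{S_l}^\perp\big(\A_I(\x_I-c_I\z_I)+\A_{\Gamma_k}\x_{\Gamma_k}+\v\big).
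\]
Lemma~\ref{l:net}, \eqref{e:two} and \eqref{e:ind} at time $l$ therefore give
\begin{equation}\label{e:close}
\|\rr^l-c_I\q^l\|_2=O(m^{-8})\|\rr^l\|_2.
\end{equation}

Now let $i\in T_{l+1}$ and $j\notin F\cup T_1\cup\dots\cup T_{l+1}$. Then $j\notin S_{l+1}$. The selection rule and \eqref{e:floor} show that
\[
|\A_i^T\rr^l|\ge\max\big\{|\A_j^T\rr^l|,\ \|\rr^l\|_2/(3\sqrt m)\big\}.
\]
By \eqref{e:close}, replacing $\rr^l$ by $c_I\q^l$ changes each correlation by $O(m^{-7})|\A_i^T\rr^l|$. Thus \eqref{e:adm} holds, and the path is admissible.

\emph{Step 3: The next iteration succeeds.} Take $d$ and $\Ph$ for this path, and put
\[
\Gamma=\Gamma_k,\quad\gamma=|\Gamma|,\quad Z=S_k\setminus B,\quad X=\|\x_\Gamma\|_2/\sqrt\gamma.
\]
Then $|Z|\le NJ$ and $\gamma\le K-k$. In particular,
\begin{equation}\label{e:d}
d\ge m-kN\ge m(1-k/K)\ge m\gamma/K.
\end{equation}
If $\Q$ projects onto the span of $\Ph_Z$, then
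\[
\rr^k=\sqrt{d/m}\,(\I-\Q)\Ph_\Gamma\x_\Gamma+\P_{S_k}^\perp\v.
\]
By (E1), Lemma~\ref{l:proj} and \eqref{e:noise},
\[
\|\rr^k\|_2\ge\Big(\sqrt{\eps(1-\Delta)/2}-\eps^2/40\Big)\|\x_\Gamma\|_2.
\]
This proves \eqref{e:ind}. It also gives $\|\rr^k\|_2>\|\v\|_2\ge\xi$. Since $k<K$, iteration $k+1$ is performed.

Suppose that $W=\Lambda_{k+1}$ is disjoint from $\Omega$. Put
\[
\g=\frac md\A^T\rr^k=\Ph^T(\I-\Q)\Ph_\Gamma\x_\Gamma+\frac md\A^T\P_{S_k}^\perp\v.
\]
By \eqref{e:two} and \eqref{e:noise}, the last term has norm at most $3\eps X/40$ on each of $\Gamma$ and $W$. Lemma~\ref{l:proj} then yields
\begin{align}
\max_{i\in\Gamma}|g_i|&\ge\frac{\|\g_\Gamma\|_2}{\sqrt\gamma}\ge\Big(1-\Delta-\frac{3\eps}{40}\Big)X,\label{e:right}\\
\min_{j\in W}|g_j|&\le\Big(\big(\|\Ph_W^T\Ph_\Gamma\|+2\Delta^2\big)\sqrt{\frac\gamma N}+\frac{3\eps}{40}\Big)X.\label{e:wrong}
\end{align}
Here $\Delta^2\sqrt{\gamma/N}\le\Delta^2/\sqrt\rho=o(1)$. Since $|F|+\gamma\le K$, we may use (E2). As $\sqrt K+\sqrt N=o(u)$, \eqref{e:d}, \eqref{e:m} and \eqref{e:means} give
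\begin{align*}
\frac\gamma N\|\Ph_W^T\Ph_\Gamma\|^2
&\le(1+o(1))\frac{Ku^2}{mN}\\
&\le(1+o(1))\Big(\frac{2K^2L}{mN}+\frac{4K\ln n}m\Big)\\
&\le\frac1{1+\eps}+o(1).
\end{align*}
Because $(1+\eps)^{-1/2}\le1-\eps/4$, the bound in \eqref{e:wrong} is strictly smaller than that in \eqref{e:right} for large $n$. This contradicts the selection rule and completes the induction.

Finally, any $m$ columns of $\A$ are almost surely independent, and $|S_k|<m$. So if $\v=\0$ and $\Omega\subseteq S_k$, the least squares estimate equals $\x$.\hfill$\Box$

\section{Proof of Theorem~\ref{t:low}}\label{ap:low}
We construct a spread-out probability distribution on the columns whose mean has correlation slightly above $1/K$ with each of $N$ target columns. The signal is then sampled from this distribution.

The linear reweighting is in the spirit of stochastic localization \cite{Eld13}. Keeping earlier constraints fixed by a projection follows \cite{LovM15}. The trace inequality that supplies each new target is the one behind the Welch bound \cite{Wel74}, and the last step is Maurey's empirical method \cite{Pis81}.

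Put
\begin{gather*}
\alpha=\frac\eps{20},\qquad\beta=\frac{1+\bar\delta}{1-\bar\delta},\qquad c=\frac{\alpha^2}{400\beta},\\
\eta=\beta/s,\qquad\theta=(1+\alpha)/K.
\end{gather*}
By \eqref{e:low}, $m<n$, so the RIP forces $s\le m$. Then \eqref{e:s} gives $s\le m\le K^2$. From $KN<m$ and \eqref{e:low}, we get $N^2<2K\ln n$, and hence $N\le K$. Also, \eqref{e:s} implies
\begin{equation}\label{e:eta}
K\eta\le\beta/\ln n,\qquad(m/K)\sqrt\eta\le\sqrt{\beta/\ln n}.
\end{equation}

The squared column norms lie in $[1-\bar\delta,1+\bar\delta]$. By the pigeonhole principle, there are $\lambda\ge1-\bar\delta$ and $V\subseteq[n]$ with $\ln|V|\ge\ln n-O(1)$ such that $\ba_i=\A_i/\sqrt\lambda$ satisfies
\[
1-\alpha\le\|\ba_i\|_2^2\le1\qquad(i\in V).
\]
All indices below lie in $V$. By the RIP, any $s$ of the numbers $\langle\ba_i,\u\rangle^2$ sum to at most $\beta\|\u\|_2^2$. This has two consequences.
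\begin{enumerate}
\item[(F1)] For each $\u$, fewer than $s$ indices satisfy $|\langle\ba_i,\u\rangle|>\sqrt\eta\,\|\u\|_2$.
\item[(F2)] If $\p$ is a probability vector with $\|\p\|_\infty\le1/s$, then $\sum_ip_i\ba_i\ba_i^T\preceq\eta\I$. In particular, $\bar\ba(\p)=\sum_ip_i\ba_i$ has norm at most $\sqrt\eta$.
\end{enumerate}

We measure spread by the R\'enyi entropy
\[
H(\p)=-\alpha^{-1}\ln R(\p),\qquad R(\p)=\sum_ip_i^{1+\alpha}.
\]
If $H(\p)\ge\alpha\ln n$, then
\begin{equation}\label{e:atom}
\|\p\|_\infty\le n^{-\alpha^2/2}\le K^{-10}\le1/s.
\end{equation}

\subsection{Adding one target}
Suppose that $H(\p)\ge\alpha\ln n$ and that targets $j_1,\dots,j_t$ have been chosen, where $0\le t<N$. Put
\[
\omega_i=\alpha+\frac{p_i^\alpha}{R(\p)},\qquad w_i=\frac{p_i}{\omega_i},\qquad
\Sg=\sum_iw_i\ba_i\ba_i^T,
\]
and $\sigma=\sum_iw_i$. Since $\sum_ip_i\omega_i=1+\alpha$, the Cauchy--Schwarz inequality gives $\sigma\ge1/(1+\alpha)$. By (F2), $\|\Sg\|\le\eta/\alpha$.

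Let $\P$ project onto the orthogonal complement of the $t+2$ vectors
\begin{equation}\label{e:frozen}
\sum_iw_i\ba_i,\quad\sum_iw_ip_i^\alpha\ba_i,\quad\Sg\ba_{j_1},\dots,\Sg\ba_{j_t}.
\end{equation}
Since $N\eta=o(1)$ by \eqref{e:eta},
\[
\tr(\P\Sg\P)\ge(1-\alpha)\sigma-(N+1)\eta/\alpha\ge(1-2\alpha)\sigma.
\]
Define $b_j=\ba_j^T\P\Sg\ba_j$ and $h_j=\ba_j^T\P\Sg\P\ba_j\ge0$. Then
\begin{align*}
\sum_jw_j(2b_j-h_j)&=2\|\P\Sg\|_F^2-\|\P\Sg\P\|_F^2\\
&\ge\|\P\Sg\P\|_F^2\ge\frac{(1-2\alpha)^2\sigma^2}m,
\end{align*}
where the last step uses that $\P\Sg\P$ is an $m\times m$ matrix. Hence some $j$ satisfies
\[
2b_j-h_j\ge\tau:=\frac{(1-2\alpha)^2}{(1+\alpha)m}.
\]
For this index, $b_j\ge\tau/2$, and $b_j^2\ge\tau h_j$ by the arithmetic--geometric mean inequality. It is a new target, because $b_{j_l}=0$ for $l\le t$. Set $j_{t+1}=j$.

Choose $\zeta_{t+1}\in\{-1,1\}$ with $\zeta_{t+1}\langle\bar\ba(\p),\ba_j\rangle\ge0$, and let
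\[
\phi_i=\zeta_{t+1}\frac{\theta\,\langle\ba_i,\P\ba_j\rangle}{b_j\,\omega_i}.
\]
Then $\sum_ip_i\phi_i\ba_i=\zeta_{t+1}(\theta/b_j)\Sg\P\ba_j$. By the choice of \eqref{e:frozen},
\begin{gather}
\sum_ip_i\phi_i=0,\qquad\sum_i\frac{p_i^{1+\alpha}}{R(\p)}\phi_i=0,\label{e:l1}\\
\sum_ip_i\phi_i\langle\ba_i,\ba_{j_l}\rangle=
\begin{cases}0,&l\le t,\\ \zeta_{t+1}\theta,&l=t+1.\end{cases}\label{e:l2}
\end{gather}
Moreover,
\begin{equation}\label{e:cost}
\sum_i\frac{p_i^{1+\alpha}}{R(\p)}\phi_i^2\le\sum_ip_i\omega_i\phi_i^2=\frac{\theta^2h_j}{b_j^2}\le\frac{\theta^2}\tau.
\end{equation}

We next remove the few large values of $\phi_i$. Let $Y$ be the set of indices with $|\langle\ba_i,\P\ba_j\rangle|>\sqrt\eta$. By (F1), $|Y|<s\le K^2$. Since $\theta/b_j=O(m/K)$, \eqref{e:eta} gives $|\phi_i|=o(1)$ uniformly for $i\notin Y$. By \eqref{e:atom},
\[
\sum_{i\in Y}p_i\omega_i|\phi_i|=O(K^2\cdot K^{-10}\cdot m/K)=O(K^{-7}).
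\]
Reset $\phi_i$ to zero on $Y$. This preserves the upper bound in \eqref{e:cost} and changes each sum in \eqref{e:l1} and \eqref{e:l2} by $O(K^{-7})$.

Let $\p^+$ be the probability vector proportional to $(p_i(1+\phi_i))_i$. Its normalizing constant is $1+O(K^{-7})$. By \eqref{e:l2}, the correlations of the mean with the earlier targets change by $O(K^{-7})$, while
\[
\zeta_{t+1}\langle\bar\ba(\p^+),\ba_{j_{t+1}}\rangle\ge\theta-O(K^{-7}).
\]
For $\phi=o(1)$, Taylor's formula gives
\[
(1+\phi)^{1+\alpha}=1+(1+\alpha)\phi+(1+o(1))\frac{\alpha(1+\alpha)}2\phi^2.
\]
Together with \eqref{e:l1} and \eqref{e:cost}, this shows that
\begin{equation}\label{e:loss}
H(\p)-H(\p^+)\le(1+o(1))\frac{(1+\alpha)^4}{(1-2\alpha)^2}\frac m{2K^2}+O(K^{-7}).
\end{equation}

\subsection{Adding $N$ targets}
Start from the uniform distribution on $V$, which has entropy $\ln|V|$. By \eqref{e:low}, $Nm/(2K^2)\le(1-\eps)\ln n$. Our choice of $\alpha$ gives
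\[
\frac{(1+\alpha)^4}{(1-2\alpha)^3}(1-\eps)\le e^{11\alpha-\eps}<1.
\]
So for large $n$, $N$ times the right side of \eqref{e:loss} is at most $(1-2\alpha)\ln n$. The entropy therefore stays above $\alpha\ln n$ for $N$ steps. We obtain distinct targets $j_1,\dots,j_N$ and a distribution $\p$ satisfying \eqref{e:atom}, whose mean $\bar\ba$ obeys
\begin{equation}\label{e:bias}
K|\langle\bar\ba,\ba_{j_l}\rangle|\ge1+\alpha-o(1)\qquad(1\le l\le N).
\end{equation}

\subsection{Sampling the signal}
Draw $i_1,\dots,i_K$ independently from $\p$. By \eqref{e:atom}, with probability $1-o(1)$ they are distinct and include no target. By (F1), (F2) and \eqref{e:eta}, with probability $1-o(1)$ they also satisfy
\begin{equation}\label{e:self}
K|\langle\bar\ba,\ba_{i_k}\rangle|\le K\eta=o(1)\qquad(1\le k\le K).
\end{equation}

Fix $\u$ with $\|\u\|_2\le1$ and let $K'\le K$. By (F1) and \eqref{e:atom}, a sample has $|\langle\ba_i,\u\rangle|>\sqrt\eta$ with probability at most $K^{-8}$. Replacing such values by zero changes the mean by at most $K^{-8}$. Hoeffding's inequality then shows that a sum of $K'$ independent samples of $\langle\ba_i,\u\rangle$ is within $\alpha/4$ of $K'\langle\bar\ba,\u\rangle$, except with probability
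\[
K^{-7}+2\exp\Big(-\frac{\alpha^2}{50K\eta}\Big)=O(K^{-7}).
\]
Here we used \eqref{e:eta} and $K\le n^c$.

Apply this to each $\u=\ba_{j_l}$. Apply it also, conditionally on $i_k$, to $\u=\ba_{i_k}$ and the other $K-1$ samples. By a union bound, \eqref{e:bias} and \eqref{e:self}, there is a set $\Omega=\{i_1,\dots,i_K\}$ of size $K$, containing no target, such that $\y'=\sum_{i\in\Omega}\ba_i$ satisfies
\begin{align*}
\max_{i\in\Omega}|\langle\ba_i,\y'\rangle|&\le1+\alpha/4+o(1),\\
\min_{l\le N}|\langle\ba_{j_l},\y'\rangle|&\ge1+3\alpha/4-o(1).
\end{align*}
Let $\x$ be the indicator vector of $\Omega$. Then $\A_i^T\A\x=\lambda\langle\ba_i,\y'\rangle$ for $i\in V$. For large $n$, the $N$ targets thus have strictly larger correlations in magnitude than every index of $\Omega$. The first iteration of gOMP selects no index of $\Omega$.\hfill$\Box$

\end{document}
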